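# One More Concept Can Raise the VC Dimension of k-fold Union by Ω(dk log k)

Claude

*Autonomous unpublished manuscript*

**Abstract**

For every $k$, and every $d$ above an absolute constant, passing from $k$-fold to $(k+1)$-fold unions of a class of VC dimension at most $d$ can raise the VC dimension by $\Omega(dk\log k)$. This single increment matches, up to a constant factor, the known upper bound on the whole dimension. There is also one fixed class of finite VC dimension with increments of order $k\log k$ for infinitely many $k$.

Keywords: combinatorial problems, VC dimension, unions of concepts, intersections of concepts, probabilistic method

## 1 Concept Classes and VC Dimension

A **concept class** $\mathcal C$ is a family of subsets, called **concepts**, of a set $X$ of **points**. The **trace** of a concept $c$ on $Y\subseteq X$ is $c\cap Y$, and $Y$ is **shattered** if each of its subsets is a trace. The **VC dimension** [11] is the supremum of the sizes of the shattered sets.

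## 2 Increments of k-fold Unions

Write $\mathcal C^k_\cup$ for the class of unions of $k$ members of $\mathcal C$, with repetition allowed, and $D_k(\mathcal C)$ for its VC dimension. If $\mathcal C$ has VC dimension $d$, then $D_k(\mathcal C)=O(dk\log k)$ by a result of Blumer *et al.* [2]; see also van der Vaart and Wellner [10]. Eisenstat and Angluin [5] prove that this order is attained for $d\ge5$. Eisenstat [4] extends this to $d\geq 2$, and Csikós, Mustafa and Kupavskii [3] attain it with halfspaces in four or more dimensions.

These results say that the first $k$ terms of a union can contribute order $d\log k$ each *on average*, and no more. They leave open how much a single term can contribute. Telescoping gives some increment $D_{j+1}-D_j$, with $j<k$, of size $\Omega(d\log k)$, and we know of no better bound in the literature.

We show that the entire lower bound of Eisenstat and Angluin can be gained in one step.

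**Theorem 1.** *There are constants $\alpha>0$ and $d_0$ such that, for all integers $d\ge d_0$ and $k\ge1$, some class $\mathcal C$ of VC dimension at most $d$ satisfies*

$$D_{k+1}(\mathcal C)-D_k(\mathcal C)\ge\alpha\, dk\log k\qquad\text{and}\qquad D_{k+1}(\mathcal C)\ge(1+\alpha)D_k(\mathcal C).$$

For $k\ge2$ the first inequality is optimal up to the value of $\alpha$, because the increment is at most $D_{k+1}(\mathcal C)=O(dk\log k)$. Such jumps can also recur forever in a single class, so the ratio $D_{k+1}/D_k$ need not tend to 1.

**Theorem 2.** *There are a constant $\alpha>0$ and a class $\mathcal C$ of finite VC dimension such that, for infinitely many $k$,*

$$D_{k+1}(\mathcal C)-D_k(\mathcal C)\ge\alpha\, k\log k\qquad\text{and}\qquad D_{k+1}(\mathcal C)\ge(1+\alpha)D_k(\mathcal C).$$

## 3 Preliminaries

Logarithms have base 2 unless marked, and $[R]:=\{1,\dots,R\}$. Throughout, $K$ is a sufficiently large integer, which will play the role of $k+1$. Constants do not depend on $K$. We use $m!\ge(m/e)^m$ and **Sauer's lemma** [9]: a class of VC dimension at most $D$ has at most $\sum_{i\le D}\binom mi\le(em/D)^D$ traces on a set of $m\ge D\geq1$ points.

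The **tagged $R$-fold union** of $\mathcal C$ consists of the sets $\bigcup_{i\in[R]}\{i\}\times c_i$ with $c_i\in\mathcal C$. We call $\{i\}\times X$ its $i$th **layer**. This operation multiplies every $D_j$ by $R$ ([5, Lemma 4]; see also [8]).

The **cycle rank** of a multigraph is the number of edges outside a spanning forest.

A class defined for all large $K$ is **tame** if there is a constant positive integer $\gamma$ such that $D_j\le\gamma j$ whenever $1\le j\le(\log K)/\gamma$. In particular, a tame class has bounded VC dimension.

**Lemma 3.** *If $t$ is constant and $\mathcal A_1,\dots,\mathcal A_t$ are tame, then every subclass of $\{a_1\cup\dots\cup a_t\mid a_i\in\mathcal A_i\}$ is tame.*

*Proof.* Let $\gamma$ serve for all the $\mathcal A_i$, and let $j\le(\log K)/\gamma$. A $j$-fold union from the new class is a union of one member of each $(\mathcal A_i)^j_\cup$. If such unions shatter $x\gamma j$ points with $x\ge1$, Sauer's lemma gives $2^x\le(ex)^t$. Hence $x$ is bounded. □

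## 4 Desired Properties of the Construction

Section 5 builds a class $\mathcal B$, containing $\emptyset$, on a set $X$ of $n$ points with $K\le n\le67K$. It has the following properties, where $\delta:=2^{-14}$ and $\Lambda\geq1$ is a constant.

1. Every $S\subseteq X$ is a union of $K$ members of $\mathcal B$ whose sizes sum to at most $6n$.
2. $D_{K-1}(\mathcal B)\le(1-\delta)n$.
3. For every $s$, each point lies in at most $\Lambda^s$ members of $\mathcal B$ of size $s$.
4. $\mathcal B$ is tame.

Properties 1 and 2 give a jump of order $K$. A tagged union of $\log K$ copies would give a jump of order $K\log K$, but would also multiply the VC dimension by $\log K$. The next lemma avoids this cost by keeping only a small part of the tagged union. Its use of random concepts, and of a greedy cover whose pieces shrink as the remainder becomes sparse, is adapted from [5]. The extra difficulty is that we cannot afford even one additional term.

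**Lemma 4.** *If $\mathcal B$ has Properties 1–4, then for some $R=\Theta(\log K)$ there is a tame class $\mathcal C\ni\emptyset$ on $[R]\times X$ with*

$$D_K(\mathcal C)=Rn\qquad\text{and}\qquad D_{K-1}(\mathcal C)\le(1-\delta)Rn.$$

*Proof.* Give each nonempty $c\in\mathcal B$ the mass $\mu(c):=n^{-1}(3\Lambda)^{-|c|}$. By Property 3, the concepts containing a given point have total mass at most $1/(2n)$. We can therefore make $\mu$ a probability distribution with $\mu(\emptyset)\ge1/2$.

Let $R:=\lfloor\varepsilon\log K\rfloor$, where the constant $\varepsilon>0$ is chosen below. Draw $K^4$ independent **words** $w=(w_1,\dots,w_R)$ from $\mu^R$. For $Y\subseteq[R]\times X$, an **incidence** of $w$ with $Y$ is a layer $i$ in which $\{i\}\times w_i$ meets $Y$. A word with at least 16 incidences is **heavy** for $Y$. With probability tending to 1, both of the following hold.

(a) Let $J\subseteq[R]$ be an interval, and let $U_i\subseteq\mathcal B$ for $i\in J$ satisfy $|U_i|\le K$ and $\prod_{i\in J}\mu(U_i)\ge1/K$. Then some word has $w_i\in U_i$ for all $i\in J$.

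(b) If $|Y|\le\log K$, the words that are heavy for $Y$ have at most $2|Y|$ incidences with $Y$ in total.

For (a), each choice of $J$ and the $U_i$ fails with probability at most $e^{-K^3}$. Since $|\mathcal B|\le2^n$, there are only $\exp(O(K^2\log K))$ choices.

If (b) fails for a set $Y$ of size $m$, take a minimal collection of heavy words with more than $2m$ incidences. It has $h$ words and $q$ incidences, where $2m<q\le3m$ and $h\le q/16$. There are at most $(Rn)^{q/2}$ choices of $Y$, at most $K^{q/4}$ choices of the indices of these words, and at most $m^{2q}$ choices of word–point pairs witnessing the incidences. The witnesses for any one word lie in distinct layers, so all of them occur with probability at most $K^{-q}$. The product of these bounds is $(K^{-1/4+o(1)})^q$. Summing over the $O(\log^3K)$ triples $(m,q,h)$ proves the claim.

Fix words satisfying (a) and (b). A **segment** on an interval $J$ is a set $\bigcup_{i\in J}\{i\}\times w_i$, where $w$ is one of the words. When $J=\{i\}$, we also admit every set $\{i\}\times c$ with $c\in\mathcal B$. Let $\mathcal C$ consist of $\emptyset$ and all unions of at most three segments whose intervals partition $[R]$. It lies in the tagged $R$-fold union of $\mathcal B$, so Property 2 gives the bound on $D_{K-1}(\mathcal C)$.

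*Covering by $K$ concepts.* Let $S\subseteq[R]\times X$. In each layer, use Property 1 to write the corresponding part of $S$ as the union of a list of $K$ concepts. Replace repeated nonempty entries by $\emptyset$. We arrange the entries into $K$ **rows**, each taking one entry from every list.

Form the rows in turn. When $u$ entries remain in each list, let $U_i$ be the set of concepts remaining in list $i$, and put $x_{i,u}:=\log(1/\mu(U_i))$. If the original sizes in this list are $s_1\ge\dots\ge s_K$, then

$$\mu(U_i)\ge\frac u{2n}(3\Lambda)^{-s_{\lceil u/2\rceil}}.$$

This is clear if $\emptyset\in U_i$. Otherwise $U_i$ contains at least $u/2$ distinct concepts of size at most $s_{\lceil u/2\rceil}$. Whatever choices we make, it follows that

$$\sum_{u=1}^Kx_{i,u}\le K\log(2en/K)+12n\log(3\Lambda)\le aK$$

for a constant $a$. Set $\varepsilon:=1/(4a)$.

To form the next row, divide $[R]$ from left to right into intervals $J$, each as long as possible subject to having $|J|=1$ or $\sum_{i\in J}x_{i,u}\le\log K$. Every such interval carries a segment made of remaining entries, by (a) or by the definition of one-layer segments. Take these segments as the row and remove their entries from the lists.

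Let $m_u$ be the number of intervals. The sum of $x_{i,u}$ over any two consecutive intervals exceeds $\log K$, so

$$\sum_{u=1}^K(m_u-1)\le\frac2{\log K}\sum_{u,i}x_{i,u}\le\frac K2.$$

Thus at least $K/2$ rows are whole words. To each row with $m>1$ segments we can therefore assign its own $m-1$ such rows, say $w^1,\dots,w^{m-1}$. Let the intervals of the given row be $J_1,\dots,J_m$, from left to right. Replace these $m$ rows by $m$ new ones, the $t$th of which follows

- $w^{t-1}$ to the left of $J_t$,
- the given row on $J_t$, and
- $w^t$ to the right of $J_t$.

In each layer this only permutes the $m$ entries. Now every row has at most three segments, and the union of the $K$ rows is $S$. Hence $D_K(\mathcal C)=Rn$.

*Tameness.* Let $\gamma$ be a tameness constant for $\mathcal B$, and let $\mathcal A$ be the class of one-layer segments. Then $\gamma$ also serves for $\mathcal A$. Indeed, suppose that $\mathcal A^j_\cup$ shatters $Y$, and let $j_i$ be the largest number of concepts needed to cut out a subset of the $i$th layer of $Y$. Taking a hardest subset in every layer shows that $\sum j_i\le j$. Hence $|Y|\le\sum\gamma j_i\le\gamma j$ for $j\le(\log K)/\gamma$.

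Now let $j\le(\log K)/(31\gamma)$, and suppose that unions of $j$ segments shatter a set $Y$ of $31\gamma j$ points. For each heavy word, list its incidences from left to right. At every fourth incidence, discard one point of $Y$ that the word contains in that layer. By (b), the set $Y'$ of points not discarded has size at least $|Y|/2$.

A segment whose trace on $Y$ lies in $Y'$ meets $Y$ in at most 15 layers. Hence $\mathcal A^{15j}_\cup$ shatters $Y'$, and $|Y|\le30\gamma j$, a contradiction. So the segments form a tame class, and $\mathcal C$ is tame by Lemma 3. □

For Theorem 2 we need to combine classes without adding their dimensions.

**Lemma 5.** *Let $\mathcal C_1,\mathcal C_2,\dots$ be classes containing $\emptyset$ on disjoint sets $X_1,X_2,\dots$. There is a class $\mathcal C$ such that, for every $k$,*

$$\sup_iD_k(\mathcal C_i)\le D_k(\mathcal C)\le1+\sup_iD_k(\mathcal C_i).$$

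*Proof.* Let $\mathcal C$ consist of the sets $X_1\cup\dots\cup X_{i-1}\cup c$ with $i\geq1$ and $c\in\mathcal C_i$. A union that meets $X_i$ contains all the earlier domains, so any shattered set lies in a single $X_i$. The traces of $\mathcal C^k_\cup$ on $X_i$ are the members of $(\mathcal C_i)^k_\cup$ and $X_i$ itself. Adding one concept raises the VC dimension by at most 1. □

## 5 The Construction

Here is the idea. The points of $\mathcal B$ include the $K$ vertices of a graph, and each vertex needs a concept of its own. A complete path between two marked ends can force the use of one further concept. That concept is allowed to take over the work of one vertex, which is determined by the path. This keeps the total at $K$ for every set. If a few vertices are deleted, we choose paths that name exactly those vertices. The permission to take over is then useless, and $K$ concepts are still needed.

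We first obtain the graph by the deletion method of Erdős [6]. Put

$$g:=\lfloor(\log K)/30\rfloor,\qquad L:=\lceil\log_8(32K)\rceil.$$

**Lemma 6.** *There is a graph $G=(V,E)$ with $K$ vertices, maximum degree at most 64 and at least $31K$ edges, in which every subgraph of cycle rank $\rho$, where $1\le\rho\le\log K$, has more than $\rho g$ edges.*

*Proof.* Take 32 independent uniform permutations of $V$ and join each vertex to its images. Ignore loops and repeated edges, whose expected number is $O(1)$. A prescribed set of $s\le K/2$ edges appears with probability at most $(128/K)^s$. The expected number of cycles of length at most $g$ is therefore at most $2\cdot128^g=o(K)$.

A connected graph with $s$ edges and cycle rank $\rho\geq1$ is a tree on $s-\rho+1$ vertices together with $\rho$ further edges. There are at most $4^ss^{2\rho}$ such graphs up to isomorphism. For $2\le\rho\le\log K$ and $s\le\rho g$, their expected number of copies is at most

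$$512^ss^{2\rho}K^{1-\rho}\le\bigl(K^{-1/5}\log^4K\bigr)^\rho .$$

The sum over $s$ and $\rho$ is $o(1)$. Choose an outcome with no such copy and with $o(K)$ loops, repetitions and cycles of length at most $g$. Delete an edge from each of these cycles. The assertion now holds for connected subgraphs, and hence for all subgraphs by summing over components. □

A **route** is an undirected simple path in $G$ with between 1 and $L$ edges. Designate one endpoint of each route as its **owner**.

**Lemma 7.** *Each route can be assigned a **target** in $V$ so that:*

(i) *each vertex is the target of at most $64^\ell$ routes of length $\ell$;*

(ii) *for every $T\subseteq V$ with $|T|\le K/100$, there are vertex-disjoint routes $P_z$, $z\in T$, that avoid $T$ and such that $P_z$ has target $z$.*

*Proof.* Number the routes of length $\ell$ owned by each vertex, using numbers at most $64^\ell$. Choose independent uniform permutations $\pi_{\ell,i}$ of $V$. Give the $i$th route of length $\ell$ owned by $v$ the target $\pi_{\ell,i}(v)$. Then (i) holds.

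Let $F\subseteq V$ have size at most $K/8$. The graph $G-F$ has at least $23K$ edges. Repeatedly deleting vertices of degree at most 18 leaves at least $5K$ edges. What remains thus has at least $K/8$ vertices and minimum degree at least 19.

On a path with at most $L$ edges, two neighbors of the last vertex are at least $g-1$ steps apart, since $G$ has girth greater than $g$. As $L/(g-1)<11$, at most 11 of its neighbors lie on the path. Each such path in the remaining graph therefore has at least 8 extensions. Hence $G-F$ contains at least $8^\ell K/16$ routes of each length $\ell\le L$.

Let $T'\subseteq V$ have size $u\ge1$, and put $\ell(u):=\lceil\log_8(32K/u)\rceil\le L$. A uniform permutation maps a given set $A$ outside $T'$ with probability at most $(1-u/K)^{|A|}$. So the probability that no route of length $\ell(u)$ in $G-F$ has its target in $T'$ is at most

$$\exp\bigl(-u\,8^{\ell(u)}/16\bigr)\le e^{-2K}.$$

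There are at most $4^K$ pairs $(F,T')$. We may therefore fix the permutations so that such a route exists for every pair.

Given $T$ of size $m$ with $1\le m\le K/100$, choose the routes greedily. At each step, let $T'$ be the set of vertices of $T$ that still need a route, and let $F$ consist of $T$ and the vertices of the routes already chosen. This is permissible because

$$|F|\le m+\sum_{u=1}^m(\ell(u)+1)\le m\bigl(3+\log_8(32eK/m)\bigr)\le K/8.\qquad\square$$

We now define $X$ and $\mathcal B$. Attach to each vertex a **stub**, a half-edge incident with that vertex only. Make two copies of each edge and each stub, in **colors** 1 and 2, and call the copies **items**. Let $X$ consist of the vertices and the items, so that $K\le n\le67K$. For a route $P$ and a color $r$, let $P^r$ consist of the color-$r$ copies of the edges of $P$ and of the stubs at its two ends.

A **parcel at $v$** is a set $\lambda\cup Q_1\cup Q_2$, considered together with the data $(v,\lambda,Q_1,Q_2)$, subject to three rules.

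- The set $\lambda$ may contain $v$ and items incident with $v$. In neither color does it contain exactly two items.
- Each $Q_r$ is empty, or is $P^r$ for a route $P$ owned by $v$, or consists of the color-$r$ edges of a path of length $L+1$ starting at $v$.
- There is no route $P$ with both $Q_1=P^1$ and $Q_2=P^2$.

If $Q_r=P^r$ for some $r$, the parcel **points to** the target of $P$. Parcels at $u$ and $v$ are **linked** if one points to the vertex of the other (possibly with $u=v$), or if $u\ne v$ and they point to a common vertex. The class $\mathcal B$ consists of all parcels and all unions of two linked parcels.

**Property 1.** Given $S\subseteq X$, we distribute its points among sets $S_v=\lambda\cup Q_1\cup Q_2$, one for each vertex. If $v\in S$, then $v$ goes in its own set $\lambda$. Treat the two colors separately. For color $r$, let the degree of a vertex be the number of incident color-$r$ items in $S$. A vertex of degree other than 2 puts all these items in its set $\lambda$.

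The vertices of degree 2, with the color-$r$ edges of $S$ between them, form disjoint cycles and paths. Orient each cycle and let every vertex put its outgoing edge in $\lambda$. For a path component $v_0,\dots,v_\ell$ with $\ell\geq0$, name the incident items $e_0,\dots,e_{\ell+1}$, so that $v_i$ meets $e_i$ and $e_{i+1}$.

- If $e_0$ is an edge, its other endpoint has already taken it. Each $v_i$ puts $e_{i+1}$ in $\lambda$. The case where $e_{\ell+1}$ is an edge is symmetric.
- If both are stubs and $\ell\le L$, then $\ell\geq1$ and the path is a route $P$. Its owner takes $Q_r:=P^r$.
- If both are stubs and $\ell>L$, then $v_0$ puts $e_0$ in $\lambda$ and takes $Q_r:=\{e_1,\dots,e_{L+1}\}$. Every other $v_i$ puts $e_{i+1}$ in $\lambda$.

The sets $S_v$ have union $S$, and each point lies in at most three of them. Each is a parcel unless it breaks the third rule, in which case we call $v$ **overloaded**. For overloaded $v$, put $a_v:=\lambda\cup P^1$ and $b_v:=\lambda\cup P^2$. For other $v$, put $a_v:=b_v:=S_v$. In both cases $a_v$ and $b_v$ are parcels at $v$ with union $S_v$, and they point to the same vertices.

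Write $u\sim v$ if $a_u$ and $b_v$ are linked, or if $u=v$ is not overloaded. This relation is symmetric, and $u\sim v$ implies $a_u\cup b_v\in\mathcal B$. We check Hall's condition for it. Let $A\subseteq V$ have neighborhood $N(A)$, and put $I:=A\setminus N(A)$. Each $v\in I$ is overloaded, so its parcels point to a vertex $\tau(v)$, and $\tau(v)\sim v$. Since $v\notin N(A)$, we have $\tau(v)\notin A$. Also $\tau$ is injective on $I$, since two vertices with the same value of $\tau$ are related. Thus

$$|N(A)|\ge|A\setminus I|+|\tau(I)|=|A|.$$

By Hall's theorem there is a permutation $\sigma$ of $V$ with $v\sim\sigma(v)$ for all $v$. The $K$ concepts $a_v\cup b_{\sigma(v)}$ have union $S$ and total size at most $2\sum_v|S_v|\le6n$.

**Property 2.** Let $Z\subseteq X$ have size at most $\delta n$. We show that $\mathcal B^{K-1}_\cup$ does not shatter $X\setminus Z$. Call a vertex **dead** if it belongs to $Z$ or is incident with an item of $Z$, and **live** otherwise. The set $T$ of dead vertices has size at most $2\delta n\le K/100$. Take the routes $P_z$ from Lemma 7, and put

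$$W:=(V\setminus T)\cup\bigcup_{z\in T}\bigl(P_z^1\cup P_z^2\bigr)\subseteq X\setminus Z.$$

Consider a list of concepts whose union has trace $W$ on $X\setminus Z$. Each lies in $W\cup Z$. Represent each as one parcel or as two linked parcels.

Items of $W$ are incident only with live vertices, and items of $Z$ only with dead ones. Each nonempty $Q_r$ is connected and reaches the vertex of its parcel. Hence our parcels at dead vertices lie in $Z$, and those at live vertices lie in $W$.

The set $W$ contains no path of length $L+1$, and its only subsets of the form $P^r$ are the $P_z^r$. So a parcel at a live vertex $v$ can point only to a dead vertex $z$, and only when $v$ owns $P_z$. It follows that no two of our parcels at live vertices are linked. Each concept thus contributes at most one such parcel, and it suffices to count $K$ of them.

Every live vertex carries at least one parcel, because only a parcel at $v$ can contain $v$. We claim that some vertex of each $P_z$ carries at least two. Suppose not, and let $P_z$ have length $\ell$. By the third rule, the single parcel at its owner has $Q_r=\emptyset$ for some color $r$. The $\ell+2$ items of $P_z^r$ must then be covered by the sets $\lambda$ at its $\ell+1$ vertices. Each of these vertices meets exactly two color-$r$ items of $W$, so by the first rule it covers at most one. This is a contradiction.

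The routes are disjoint, so the list has at least $(K-|T|)+|T|=K$ concepts.

**Property 3.** Since $G$ has bounded degree, there are $2^{O(s)}$ parcels of size at most $s$ at a given vertex. Likewise, $2^{O(s)}$ such parcels contain a given point. Fix one of them, and consider a parcel of size at most $s$ linked to it. Either the first parcel points to the vertex of the second, or that vertex owns a route of length at most $s$ whose target is one of at most three specified vertices. By Lemma 7(i), there are $2^{O(s)}$ choices for the second parcel. This gives the bound $\Lambda^s$.

**Property 4.** Let $\mathcal P$ be the class of edge sets of paths in $G$ with at most $g/5$ edges, including the empty set. Every member of $\mathcal B$ is a union of a bounded number of singletons and colored copies of members of $\mathcal P$. By Lemma 3 it suffices to prove that $\mathcal P$ is tame.

Suppose that $\mathcal P^j_\cup$ shatters a set $Y$ of $10j$ edges, where $\rho:=5j\le\log K$. Start with the subgraph $H$ formed by $Y$. As long as possible, add a nonempty path from $\mathcal P$ that has both ends in $H$ but has no edge or inner vertex in $H$. Each addition either joins two components, which happens at most $2\rho$ times, or raises the cycle rank by 1. If the cycle rank were ever at least $\rho$, then at the first such moment $H$ would have at most $2\rho+3\rho g/5\le\rho g$ edges. A subgraph of cycle rank exactly $\rho$ would then contradict Lemma 6.

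The final graph $H$ therefore has cycle rank less than $\rho$. By maximality, it contains the part of any path in $\mathcal P$ that lies between two edges of $Y$.

Contract the edges of $H$ outside $Y$. The resulting multigraph has edge set $Y$ and cycle rank less than $\rho$, so it contains a forest with more than $5j$ edges. Splitting these edges by parity of depth gives a forest of stars $Y'\subseteq Y$ with more than $2j$ edges. A path in $\mathcal P$ whose trace on $Y$ lies in $Y'$ contracts to a trail in this forest of stars, so it contains at most two edges of $Y'$. Thus $Y'$ is not a trace of $\mathcal P^j_\cup$, a contradiction. Hence $D_j(\mathcal P)<10j$ for $j\le(\log K)/5$.

All four properties hold. For every $K$ at least some constant $K_0$, Lemma 4 now supplies a class $\mathcal C_K$ on $N_K=\Theta(K\log K)$ points with

$$D_K(\mathcal C_K)=N_K,\qquad D_{K-1}(\mathcal C_K)\le(1-\delta)N_K,\qquad D_j(\mathcal C_K)\le\gamma j\ \text{ for } j\le(\log K)/\gamma .$$

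Here $\gamma$ is a constant, and we may assume $\log K_0\ge\gamma$.

*Proof of Theorem 1.* Put $d_0:=\gamma$. If $k+1\ge K_0$, take the tagged $\lfloor d/d_0\rfloor$-fold union of $\mathcal C_{k+1}$. Its VC dimension is at most $d$, its increment is at least $\lfloor d/d_0\rfloor\delta N_{k+1}=\Omega(dk\log k)$, and $D_{k+1}\ge D_k/(1-\delta)$.

For the finitely many remaining $k$, take all sets of at most $d$ integers. Then $D_k=dk$ and $D_{k+1}=d(k+1)$, which suffices once $\alpha$ is small enough. □

*Proof of Theorem 2.* Choose $K_0\le K_1<K_2<\cdots$ so that, for all $i$,

$$\log K_{i+1}\ge\gamma K_i,\qquad K_{i+1}\ge N_{K_i},\qquad(1-\delta)N_{K_i}\ge\gamma K_i.$$

Apply Lemma 5 to disjoint copies of the classes $\mathcal C_{K_i}$. The resulting class $\mathcal C$ has VC dimension at most $\gamma+1$. Let $k=K_i-1$. Each earlier class has at most $K_i$ points, and each later class has $D_k\le\gamma K_i$. Therefore

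$$D_k(\mathcal C)\le1+(1-\delta)N_{K_i}\qquad\text{and}\qquad D_{k+1}(\mathcal C)\ge N_{K_i}.$$

Both inequalities of the theorem follow for all large $i$. □

## 6 Discussion

Taking complements gives both theorems for intersections. Our proof does not cover symmetric differences, because Property 2 relies on each term being contained in the union.

The factor gained in one step is at most $2+O(k^{-1/2})$, for every class of finite VC dimension. To see this, we use the inequality $|(k+1)A|^k\le|kA|^{k+1}$ for sumsets of a finite set $A$ in a commutative semigroup. It is due to Gyarmati, Matolcsi and Ruzsa [7, Theorem 1.2]; Alon [1] used a similar method for idempotent operations. If $\mathcal C^{k+1}_\cup$ shatters $m$ points, then $\mathcal C^k_\cup$ has at least $2^{mk/(k+1)}$ traces on them. If $D_k\le m/2$, Sauer's lemma and Hoeffding's inequality bound this number by $2^m\exp(-2(m/2-D_k)^2/m)$. Hence

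$$D_k\ge\left(\frac12-\sqrt{\frac{\ln2}{2(k+1)}}\right)D_{k+1}.$$

So the largest possible ratio $D_{k+1}/D_k$ lies between $1+\alpha$ and $2+o(1)$. We do not know whether it tends to 2.

We have not optimized $d_0$, but some restriction on $d$ is necessary. When $d=1$ we have $D_{k+1}\le k+1$ [5]. Moreover, on any set shattered by unions, the empty set and all singletons are traces of single concepts. Thus $D_k\ge\min(k,D_{k+1})$, and every increment is at most 1. It remains open whether increments of order $k\log k$ already occur at $d=2$.
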